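# The worst-case order of semismoothness of the Moreau-Yosida gradient of a convex function with $m$ quadratic pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the gradient of the Moreau-Yosida regularization of a convex function on $\mathbb R^n$ with $m$ quadratic pieces, without any constraint qualification. We prove that its worst-case order of semismoothness is $1$ for two pieces, and exactly $1/2$ for three pieces when $n\ge3$. For $4\le m\le n$ the worst-case order lies between $(m/(87n))^{m-3}$ and $(28m/n)^{m-3}$, so it is $\Theta(n^{3-m})$ for fixed $m\geq 4$. The examples are maxima of strongly convex quadratics. We also show that the projector onto an intersection of two ellipsoids with nonempty interior is $\frac12$-order semismooth, which is sharp when $n\ge3$, whereas for four ellipsoids no positive order holds in all dimensions.

**Key words.** Moreau-Yosida regularization – order of semismoothness – piecewise quadratic functions – intersections of quadrics

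## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $M$ be a symmetric positive definite matrix. The Moreau-Yosida regularization of $f$ is

$$F(u)=\min_{x\in\mathbb R^n}\{f(x)+\tfrac12(x-u)^TM(x-u)\}. \tag{1}$$

If $p(u)$ denotes the minimizer in (1), then $G(u):=\nabla F(u)=M(u-p(u))$. One can minimize $f$ by applying a generalized Newton method to the Lipschitz equation $G(u)=0$ [6,14]. The local error estimate for this method depends on the following property. For $0<\gamma\le1$, $G$ is *$\gamma$-order semismooth* at $u$ if it is directionally differentiable there and

$$\sup_{V\in\partial G(v)}\|G(v)-G(u)-V(v-u)\|=O(\|v-u\|^{1+\gamma})\quad\text{as }v\to u. \tag{2}$$

Here $\partial G$ is Clarke's generalized Jacobian [5] and $\|\cdot\|$ is the Euclidean norm. The case $\gamma=1$ is called strong semismoothness.

Mifflin, Qi and Sun [12], extending a result of Sun and Han [17], considered convex functions with

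$$f(x)\in\{f_1(x),\dots,f_m(x)\}\quad\text{for all }x, \tag{3}$$

where the $f_j$ are $C^2$. They proved that $G$ is piecewise smooth near $u$ if their affine independence preserving constraint qualification (AIPCQ) holds at $p(u)$. Meng and Zhao [11] extended this to constrained problems.

We denote by $\mathcal Q(n,m)$ the class of convex functions on $\mathbb R^n$ that satisfy (3) with polynomials $f_j$ of degree at most two. It contains every maximum of $m$ convex quadratics, so the regions on which the pieces are active need not be polyhedral. For this class the smooth pieces of $G$ constructed in [12] are analytic, and hence AIPCQ gives strong semismoothness. We ask how much of this conclusion remains when AIPCQ is dropped.

Two earlier results bear on this question. Bolte, Daniilidis and Lewis [3] showed that a locally Lipschitz semialgebraic mapping is $\gamma$-order semismooth at each point for some unspecified $\gamma>0$. Chen, Ma and Sun [4] constructed cones in $\mathbb R^{2l+1}$, described by $2l-1$ second-order cone constraints, whose projectors have order at most $1/(2^l-1)$. In their examples the number of constraints grows as the order tends to zero.

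Let $N(n,m)$ be the infimum of the numbers $N\ge1$ such that $G$ is $(1/N)$-order semismooth at every point, for every $f\in\mathcal Q(n,m)$ and every $M$. The constant in (2) may depend on $f$, $M$ and $u$. We will prove that

$$
\begin{array}{ll}
N(n,m)=1&\text{if }\min\{m,n\}\le2,\\[2pt]
N(n,m)=2&\text{if }\min\{m,n\}=3,\\[2pt]
\left(\dfrac{n}{28m}\right)^{m-3}\le N(n,m)\le\left(\dfrac{87n}{m}\right)^{m-3}&\text{if }4\le m\le n,\\[8pt]
2^{n-2}\le N(n,m)\le4\cdot3^{n-2}&\text{if }m\ge n\ge3.
\end{array} \tag{4}
$$

Thus AIPCQ is not needed for strong semismoothness with two quadratic pieces, and without it a third piece can halve the order. Four pieces already allow the order to tend to zero with the dimension, and each further piece costs one more power of $n$. As a consequence, the phenomenon found in [4] occurs with just four smooth, strongly convex constraints satisfying Slater's condition.

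Section 2 reduces the problem to estimating an angle on an intersection of quadrics. Section 3 gives the upper bounds in (4), and Section 4 gives the examples.

## 2. Normals and secants

Throughout, $c$ denotes a positive constant that may change from line to line, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. We use standard facts about semialgebraic sets and functions from [2].

Let $f\in\mathcal Q(n,m)$. Partition $\mathbb R^n$ into finitely many connected semialgebraic sets on which every $f_i-f_j$ has constant sign. By continuity, $f$ equals a single piece on each of them. Hence $f$ and $p$ are semialgebraic. A bounded semialgebraic function of one variable has one-sided limits, so $p$ is directionally differentiable. Only (2) remains to be examined.

Given $u$, the function

$$y\mapsto f(p(u)+M^{-1/2}y)-G(u)^TM^{-1/2}y$$

belongs to $\mathcal Q(n,m)$. Its proximal mapping for the identity matrix is $z\mapsto M^{1/2}(p(u+M^{-1/2}z)-p(u))$. So we may assume that

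$$M=I,\qquad u=p(u)=0, \tag{5}$$

and reversing the substitution transfers our examples to any $M$. Under (5), the norm in (2) is $\|p(v)-Pv\|$ with $P\in\partial p(v)$. Since $p$ is the nonexpansive gradient of a convex function, every such $P$ is symmetric and satisfies $0\preceq P\preceq I$.

**Definition 1.** A *quadratic system* is a family $g=(g_1,\dots,g_k)$ of real polynomials on $\mathbb R^n$ of degree at most two with $g(0)=0$. Put $\mathcal N(x)=\operatorname{span}\{\nabla g_1(x),\dots,\nabla g_k(x)\}$. The system *has exponent $\gamma$* if there is a constant $c$ such that

$$|\nu^Tx|\le c\|\nu\|\,\|x\|^{1+\gamma}\quad\text{for all }\nu\in\mathcal N(x) \tag{6}$$

whenever $x$ is sufficiently small, $g(x)=0$ and $\dim\mathcal N(x)=k$.

Inequality (6) is a quantitative form of Whitney's condition (b) at the origin; see [7].

**Lemma 1.** *Let $0<\gamma\le1$, and suppose that every quadratic system on $\mathbb R^n$ with $k\le m-1$ has exponent $\gamma$. Then, for every $f\in\mathcal Q(n,m)$, $G$ is $\gamma$-order semismooth everywhere.*

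*Proof.* Assume (5). Write $\nabla f_j(x)=a_j+H_jx$ and $J(x)=\{j:f_j(x)=f(x)\}$. By [12, (5)],

$$\partial f(x)\subseteq\operatorname{conv}\{\nabla f_j(x):j\in J(x)\}.$$

For $K\subseteq J(0)$, let $S_K$ be the set of $v$ such that, with $x=p(v)$, we have $K\subseteq J(x)$, the vectors $\nabla f_j(x)$, $j\in K$, are affinely independent, and

$$v=x+\sum_{j\in K}\alpha_j\nabla f_j(x),\qquad\alpha\ge0,\qquad\sum_{j\in K}\alpha_j=1 \tag{7}$$

for some $\alpha$. By Carathéodory's theorem these semialgebraic sets cover a neighbourhood of $0$. Therefore almost every small $v$ is an interior point of some $S_K$ and a point of differentiability of $p$. Fix such a $v$. By affine independence, $\alpha$ is a smooth function of $(v,p(v))$, so it is differentiable at $v$ too.

Choose $i\in K$ and let $g$ be the system $(f_j-f_i)_{j\in K\setminus\{i\}}$. Let $\Pi$ be the orthogonal projector onto $\mathcal N(x)^\perp$, with $\Pi=I$ if $|K|=1$. Put $P=\nabla p(v)$ and $C=\sum_j\alpha_jH_j$. Differentiating $g(p(v))=0$ gives $\Pi P=P$. Differentiating (7) gives $\Pi(I+C)P=\Pi$. After transposition,

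$$P\Pi=P,\qquad P(I+C)\Pi=\Pi. \tag{8}$$

This is a form of the Jacobian formula [12, (30)].

Since $\|x\|\le\|v\|$, the vector $a:=\sum_j\alpha_ja_j=v-(I+C)x$ is $O(\|v\|)$. There are finitely many sets $K$, so for small $v$ the affine hull of $\{a_j:j\in K\}$ must contain $0$. Hence the linear system $\sum_j\beta_ja_j=0$, $\sum_j\beta_j=1$ is solvable, and its solution nearest to $\alpha$ satisfies $\|\alpha-\beta\|\le c\|a\|$. Now

$$a=\sum_j(\alpha_j-\beta_j)\nabla f_j(x)-\sum_j(\alpha_j-\beta_j)H_jx.$$

The first sum lies in $\mathcal N(x)$, on which $P$ vanishes. So $Pa=O(\|v\|^2)$, and by (8),

$$Pv=P(I+C)x+Pa=\Pi x+P(I+C)(x-\Pi x)+O(\|v\|^2).$$

Applying (6) with $\nu=x-\Pi x$, we obtain

$$\|p(v)-Pv\|\le c(\|x-\Pi x\|+\|v\|^2)\le c\|v\|^{1+\gamma}.$$

The constant is uniform over the finitely many $K$. Finally, the set $\partial p(v)v$ is unchanged if a null set is excluded in the definition of $\partial p$ [5, Proposition 2.6.4]. Taking limits and convex combinations extends the estimate to all small $v$ and all $P\in\partial p(v)$. □

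For the opposite direction we test a secant against a normal, as is done in [4].

**Lemma 2.** *Let $f$ be any proper closed convex function, and assume (5). Let $v\in x+\operatorname{ri}\partial f(x)$, and let $\nu$ be a unit vector parallel to the affine hull of $\partial f(x)$. Then $\|p(v)-Pv\|\ge|\nu^Tx|$ for some $P\in\partial p(v)$.*

*Proof.* We have $p(v+s\nu)=x$ for small $|s|$. The mean value theorem [5, Proposition 2.6.5] and the upper semicontinuity of $\partial p$ give $P\in\partial p(v)$ with $P\nu=0$. By symmetry, $\nu^T(p(v)-Pv)=\nu^Tx$. □

**Lemma 3.** *Let $g=(g_1,\dots,g_k)$ be a quadratic system on $\mathbb R^n$. Suppose that there are zeros $x\ne0$ of $g$ tending to $0$, and nonzero vectors $\nu\in\mathcal N(x)$, such that*

$$|\nu^Tx|\ge c\|\nu\|\,\|x\|^{1+1/N}. \tag{9}$$

*Then, for large $\theta$ and every $\gamma>1/N$, the following hold.*

*(a) The function $f=\theta\|\cdot\|^2+\max\{0,g_1,\dots,g_k\}$ is a maximum of $k+1$ strongly convex quadratics. For $M=I$, its $G$ is not $\gamma$-order semismooth at the minimizer $0$.*

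*(b) The inequalities $\theta(\|x\|^2+t^2)-t+g_i(x)\le0$, $i=0,\dots,k$, with $g_0=0$, define $k+1$ ellipsoids in $\mathbb R^{n+1}$. Their intersection has nonempty interior, and its projector is not $\gamma$-order semismooth at $0$.*

*Proof.* (a) We have $0\in\partial f(0)$. At a zero $x$ of $g$,

$$\partial f(x)=2\theta x+\operatorname{conv}\{0,\nabla g_1(x),\dots,\nabla g_k(x)\}.$$

So we can choose $v\in x+\operatorname{ri}\partial f(x)$ with $\|x\|\le\|v\|\le(2\theta+2)\|x\|$. Now apply Lemma 2 and (9).

(b) The point $(0,t)$ satisfies all the inequalities strictly for small $t>0$. For a small zero $x$ of $g$, choose $t=O(\|x\|^2)$ with $\theta(\|x\|^2+t^2)=t$. All constraints are active at $z=(x,t)$, so the span of the normal cone at $z$ contains $(\nu,0)$. Apply Lemma 2 to the indicator function of the intersection, with $v=z+s$. Here $s$ is chosen in the relative interior of the normal cone, with $\|s\|\le\|z\|$. □

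## 3. Guaranteed orders of semismoothness

In this section we find an exponent for every quadratic system. Write

$$g_i(x)=b_i^Tx+\tfrac12x^TA_ix,\qquad b(\lambda)=\sum_i\lambda_ib_i,\qquad\nu(x,\lambda)=\sum_i\lambda_i\nabla g_i(x),$$

with $A_i$ symmetric. Then $\nu(x,\lambda)=b(\lambda)+O(\|\lambda\|\,\|x\|)$. If $g(x)=0$, then $\nu(x,\lambda)^Tx=-b(\lambda)^Tx$, and each $b_i^Tx$ is $O(\|x\|^2)$. The vector $b(\lambda)$ can be written as a combination of the $b_i$ with coefficients of size $O(\|b(\lambda)\|)$. Therefore

$$|\nu(x,\lambda)^Tx|\le c\|b(\lambda)\|\,\|x\|^2\quad\text{if }g(x)=0. \tag{10}$$

This holds also for complex $x$ and $\lambda$, with $T$ denoting transposition without conjugation.

For a sufficiently large constant $c_0$, the inequality $\|b(\lambda)\|\ge c_0\|\lambda\|\,\|x\|$ implies $\|\nu(x,\lambda)\|\ge\|b(\lambda)\|/2$. Hence (6) holds with $\gamma=1$ unless

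$$0<\|b(\lambda)\|<c_0\|\lambda\|\,\|x\|. \tag{11}$$

**Lemma 4.** *A quadratic system has exponent $1$ if the $b_i$ are linearly independent, if they are all zero, or if $k\ge n$. In particular this holds when $k=1$.*

*Proof.* In the first two cases (11) is impossible for small $x$. If $k\ge n$, the zeros with $\dim\mathcal N(x)=k$ form a discrete semialgebraic set, which is finite. □

**Lemma 5.** *Every quadratic system with $k=2$ has exponent $1/2$.*

*Proof.* By Lemma 4, after taking linear combinations we may assume that $b_1=0\ne b_2$. By (11) we need only consider $\lambda=(1,\mu)$ with $0<|\mu|\le c\|x\|$. Let

$$L(x,\mu)=g_1(x)+\mu g_2(x)=\mu b_2^Tx+\tfrac12x^T(A_1+\mu A_2)x.$$

At the points under consideration, $L=0$ and $\nabla L=(\nu,0)$. For a function $\phi$ of $z=(x,\mu)$, put $\mathcal E\phi=z^T\nabla\phi(z)$. Also put

$$r=\|z\|,\qquad\Gamma=\|\nabla L\|,\qquad\omega=\Gamma r^{3/2}.$$

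It suffices to prove that

$$\mathcal EL=O(\omega)\quad\text{for small }z\text{ with }L=0,\ \mu\ne0. \tag{12}$$

An analytic change of coordinates that fixes the origin changes $r$ and $\Gamma$ by bounded factors, and changes $\mathcal EL$ by $O(\Gamma r^2)$. So we may prove (12) in other coordinates $(\xi,\mu)$, which we now construct.

By Rellich's theorem, a real symmetric matrix depending analytically on one real parameter has an analytic orthogonal diagonalization [9, §II.6]. After rescaling the new variables by nonvanishing analytic functions of $\mu$, we have

$$L=\sum_i\big(\varepsilon_i\mu^{k_i}w_i^2+c_i(\mu)w_i\big),\qquad\varepsilon_i\in\{0,1,-1\},$$

with analytic functions $c_i$. We treat each term as follows.

- If $\varepsilon_i\ne0$ and $c_i=O(\mu^{k_i+1})$, put $\xi_i=w_i+\varepsilon_ic_i/(2\mu^{k_i})$. The term becomes $\varepsilon_i\mu^{k_i}\xi_i^2$ plus an analytic function of $\mu$.
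- Otherwise, if $c_i$ has finite order $l_i$, put $\xi_i=w_i(c_i/\mu^{l_i}+\varepsilon_i\mu^{k_i-l_i}w_i)$. Here $l_i\le k_i$ or $\varepsilon_i=0$, and the term becomes $\mu^{l_i}\xi_i$.
- In the remaining case the term is zero, and we put $\xi_i=w_i$.

These are analytic coordinates centred at the origin, and

$$L=\sum_\kappa T_\kappa+R,\qquad T_\kappa=\mu^\kappa Q_\kappa(\xi^\kappa).$$

The $\xi^\kappa$ are disjoint groups of variables, and $Q_\kappa$ is a sum of their squares with signs. The remainder $R$ is the sum of the terms $\mu^{l_i}\xi_i$ and an analytic function of $\mu$. Differentiating with respect to $\xi^\kappa$ shows that $|\mu|^\kappa\|\xi^\kappa\|\le\Gamma$. So $T_\kappa=O(\Gamma r)$, and $R=O(\Gamma r)$ when $L=0$. Moreover,

$$|Y|\le c|\mu|^\kappa r^3\quad\Longrightarrow\quad|T_\kappa Y|\le c\,\omega^2. \tag{13}$$

This applies to $Y=T_{\kappa'}$ for every $\kappa'>\kappa$.

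At a given point, let $T=T_\kappa$ be the largest of these terms in absolute value. If there are none, take $T=0$ and $\kappa=0$. By (13) all the other terms are $O(\omega)$. Hence

$$R=-T+O(\omega). \tag{14}$$

If $R$ is identically zero, (12) follows.

Otherwise write $R=\mu^l\rho$ with $l$ maximal. Set $\sigma=0$ if $\rho(0)\ne0$, and $\sigma=1$ if $\rho(0)=0$. If $\sigma=0$, then $|R|\asymp|\mu|^l$ and $\mu^l\mathcal E\rho=O(r|R|)$. If $\sigma=1$, then $\partial\rho/\partial\xi_i=1$ for some $i$, so $|\mu|^l\le\Gamma$; also $\mathcal E\rho=\rho+O(r^2)$. In both cases $\mathcal ER=(l+\sigma)R+O(\Gamma r^2)$, and therefore

$$\mathcal EL=(\kappa+2-l-\sigma)T+O(\omega).$$

We are done if $l+\sigma=\kappa+2$. In the other cases we show that $T=O(\omega)$. By (14) we may assume that $|R|/2\le|T|\le2|R|$.

- If $l+\sigma\ge\kappa+3$, then $|R|\le c|\mu|^\kappa r^3$, and (13) applies with $Y=R$.
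- If $l+\sigma\le\kappa+1$ and $\sigma=1$, then $|T|\le|\mu|^lr^2\le\Gamma r^2$.
- If $l\le\kappa+1$ and $\sigma=0$, then $|\mu|^l\asymp|T|\le|\mu|^\kappa r^2$. For small $r$ this forces $l=\kappa+1$ and $\mu=O(r^2)$. By (14),
$$\mu\,\partial_\mu L=\kappa T+(\kappa+1)R+O(|\mu R|+\omega)=R+O(|\mu R|+\omega).$$
Hence $R=O(|\mu|\Gamma+\omega)=O(\omega)$.

This proves (12). □

For larger $k$ we use the method of polar curves on the normalized conormal variety, which goes back to Teissier; see [7]. The fact that a fixed number of quadrics leads to bounds polynomial in $n$ is familiar from [1,13]. A count in the variable $x$ would give a bound of order $n^{k-1}$. The point of the next proof is that (10) allows us to count in the multiplier $\lambda$ instead, which gives $n^{k-2}$.

We need the following standard facts.

(i) The normalization of a variety is a finite map and is an isomorphism over the smooth points. A normal variety is smooth outside codimension two. A rational function on it that has no pole along any prime divisor is regular [15, Chapter 2].

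(ii) A system of $n+k-1$ equations of bidegrees $(d_i,d_i')$ on $\mathbb P^n\times\mathbb P^{k-1}$ has at most as many isolated solutions as the coefficient of $y^nz^{k-1}$ in $\prod_i(d_iy+d_i'z)$ [16, §8.4].

**Lemma 6.** *If $2\le k\le n-1$, then every quadratic system $(g_1,\dots,g_k)$ on $\mathbb R^n$ has exponent $1/D$, where $D=2^k\binom{n-2}{k-2}$.*

*Proof.* Let $X$ be the set of nonzero $x\in\mathbb C^n$ at which $g(x)=0$ and the gradients are linearly independent. We may assume that $X\neq\emptyset$. The map

$$(x,[\lambda])\mapsto(x,[x],[\nu(x,\lambda)])$$

identifies $X\times\mathbb P^{k-1}$ with a smooth, locally closed subvariety $Z^\circ$ of $\mathbb C^n\times\mathbb P^{n-1}\times\mathbb P^{n-1}$, of pure dimension $n-1$. Let $W$ be the normalization of the closure of $Z^\circ$. By (i), we can regard $Z^\circ$ as a dense open subset of $W$. We write $(x,[w],[\nu])$ for the image of a point of $W$. The map $x:W\to\mathbb C^n$ is proper, so $E=\{x=0\}\subset W$ is compact.

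Work in a chart in which one coordinate of $w$ and one coordinate of $\nu$ are equal to $1$. There $x=tw$, where $t$ is a coordinate of $x$. So $E$ is given by $t=0$ and has pure dimension $n-2$. Put $s=\nu^Tw$. On $Z^\circ$,

$$\frac{|\nu^Tx|}{\|\nu\|\,\|x\|}\le|s|,\qquad|t|\le\|x\|.$$

By compactness and properness, it suffices to show that $s^D/t$ is locally bounded near $E$ in each chart. By (i), it is enough to prove

$$D\delta\ge a \tag{15}$$

for each irreducible component $E'$ of $E$, where $a\ge1$ and $\delta$ are the orders of $t$ and $s$ along $E'$. We may assume that $\delta<a$.

Choose a general point $e\in E'$. Near $e$ the variety $W$ is smooth, $E'$ is given by the vanishing of a local coordinate $\tau$, and all points with $\tau\ne0$ belong to $Z^\circ$. Also, $t/\tau^a$ and $s/\tau^\delta$ are holomorphic and nonzero there.

The map $(w,\nu)$ has finite fibres on $E'$, so its restriction to $E'$ has rank $n-2$ at $e$. Thus, for some $j\le n-2$, there are $j$ coordinates of $\nu$ and $n-2-j$ coordinates of $w$ that, together with $\tau$, are local coordinates on $W$. Fix these $n-2$ coordinates at their values at $e$. This gives a holomorphic arc parametrized by $\tau$.

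For $\tau\ne0$, the arc corresponds to points $(x(\tau),[\lambda(\tau)])$ of $X\times\mathbb P^{k-1}$. Since $[\lambda]$ is a rational function of $(x,[\nu])$, we can scale $\lambda(\tau)$ so that it is holomorphic at $0$ and $\lambda(0)\ne0$.

Along the arc, $\nu^Tx'(\tau)=0$, that is, $t's+t\nu^Tw'=0$. Hence $s=O(\tau)$, and

$$\delta\ge1. \tag{16}$$

Next, by (10),

$$|\tau|^\delta\asymp|s|\le c\,\frac{\|b(\lambda(\tau))\|}{\|\nu(x(\tau),\lambda(\tau))\|}\,|\tau|^a.$$

In particular $b(\lambda(\tau))$ is not identically zero. If its order were less than $a$, the quotient on the right would tend to $1$, contradicting $\delta<a$. So some coordinate $\ell(\lambda)$ of $b(\lambda)$ has finite order $a'\ge a$ along the arc.

Choose $i$ with $\lambda_i(0)\ne0$. For small $\epsilon\ne0$, the equation $\ell(\lambda(\tau))=\epsilon\lambda_i(\tau)$ has $a'$ distinct small nonzero roots. They give $a'$ distinct solutions $(x,[\lambda])$ of the following system, homogenized in $x$:

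- the $k$ equations $g=0$, of bidegree $(2,0)$;
- $n-2-j$ equations fixing ratios of coordinates of $x$, of bidegree $(1,0)$;
- $j$ equations fixing ratios of coordinates of $\nu(x,\lambda)$, of bidegree $(1,1)$;
- the equation $\ell(\lambda)=\epsilon\lambda_i$, of bidegree $(0,1)$.

Near each of these solutions, the first three groups of equations define exactly the arc. So the solutions are isolated. By (ii), $a'$ is at most the coefficient of $y^nz^{k-1}$ in $(2y)^ky^{n-2-j}(y+z)^jz$. Therefore

$$a\le a'\le2^k\binom j{k-2}\le D.$$

Together with (16), this proves (15). □

Combining Lemmas 1, 4, 5 and 6, we obtain the main result of this section.

**Theorem 1.** *Let $f\in\mathcal Q(n,m)$ and $q=\min\{m,n\}$. Then, for every $M$, $G$ is $(1/D(n,m))$-order semismooth at every point, where*

$$D(n,m)=\begin{cases}1&\text{if }q\le2,\\ 2&\text{if }q=3,\\ \displaystyle\max_{3\le k\le q-1}2^k\binom{n-2}{k-2}&\text{if }q\ge4.\end{cases}$$

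## 4. Examples with small order of semismoothness

We now construct systems that satisfy (9). Such a system keeps this property if unused variables are added. The first construction is useful when $m$ is comparable with $n$, and when $m=3$.

**Lemma 7.** *For $q\ge3$ there is a system of $q-1$ quadratics on $\mathbb R^q$ that satisfies (9) with $N=2^{q-2}$.*

*Proof.* Let $g_1=x_2-x_1^2$, and let $g_i=x_{i+1}^2-x_1x_i$ for $2\le i\le q-1$. These vanish on the curve

$$x_1=\tau^N,\qquad x_i=\tau^{N+2^{q-i}}\quad(2\le i\le q),\qquad\tau>0.$$

On this curve the Jacobian with respect to $(x_2,\dots,x_q)$ is triangular and nonsingular. So $\mathcal N(x)=x'(\tau)^\perp$. This space contains $\nu=e_q-(1+1/N)\tau e_1$, where $e_i$ is the $i$-th unit vector. Finally, $\nu^Tx=-\tau^{N+1}/N$ and $\|x\|\asymp\tau^N$. □

For fixed $m$ we proceed in two steps. We first find one sparse polynomial of high degree in $m-2$ variables. We then turn its variables into the multipliers of a quadratic system. The first step uses a chain of squares of the kind familiar from work on Łojasiewicz exponents [10].

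**Lemma 8.** *Let $r\ge2$, $d\ge1$ and $N=2d^{r-1}$. There is a polynomial $h$ on $\mathbb R^r$ that is a sum of $3r-4$ monomials of degree $2d$ or $2d+1$ and has the following property. There are zeros $\lambda\ne0$ of $h$ tending to $0$ with $\nabla h(\lambda)\ne0$ and*

$$|\lambda^T\nabla h(\lambda)|\ge c\|\nabla h(\lambda)\|\,\|\lambda\|^{1+1/N}. \tag{17}$$

*Proof.* For $y,z\in\mathbb R^{r-1}$ and $t\in\mathbb R$, define

$$\varphi(y)=y_1^{2d}+\sum_{i=1}^{r-2}(y_i-y_{i+1}^d)^2,$$

$$h(t,z)=z_1^{2d}+\sum_{i=1}^{r-2}(t^{d-1}z_i-z_{i+1}^d)^2-t^{2d+1}.$$

Then $h(t,z)=t^{2d}(\varphi(z/t)-t)$ for $t\ne0$. The function $\varphi$ has compact level sets and vanishes only at $0$.

For small $t>0$, choose semialgebraically a point $y(t)$ that maximizes $y_{r-1}$ on $\{\varphi=t\}$. Let $\psi(t)$ be the maximum value. Then $y(t)\to0$ as $t\downarrow0$, and $y$ is $C^1$ for small $t>0$. The point with coordinates $y_i=\tau^{d^{r-1-i}}$ has $\varphi=\tau^N$, so $\psi(t)\ge t^{1/N}$. The Puiseux expansion of $\psi$ has a positive leading exponent. Hence

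$$t\psi'(t)\asymp\psi(t)\ge t^{1/N}.$$

A polynomial has finitely many critical values. So, for small $t>0$, the Lagrange condition gives $\nabla\varphi(y(t))=\sigma(t)e_{r-1}$ with $\sigma(t)\ne0$. Differentiating $\varphi(y(t))=t$ gives $\sigma\psi'=1$. At $\lambda=(t,ty(t))$ we therefore have $h=0$ and

$$\nabla h=t^{2d-1}\sigma\,(-\psi-t\psi',\,e_{r-1}).$$

The vector in parentheses has norm tending to $1$, and its inner product with $\lambda$ is $-t^2\psi'$. Since $\|\lambda\|\asymp t$, (17) follows. □

The second step is a variant of the classical representation of a polynomial by a symmetric linear pencil; see [8].

**Lemma 9.** *Let $r\ge2$, $d\ge1$ and $n\ge14rd$. There is a system of $r+1$ quadratics on $\mathbb R^n$ that satisfies (9) with $N=2d^{r-1}$.*

*Proof.* Take $h$ from Lemma 8. For each of its monomials $\beta\lambda_{i_1}\cdots\lambda_{i_q}$, where $2\le q\le2d+1$, introduce new variables $\xi_l,\eta_l$ for $1\le l\le q-1$. With $\xi_0=1$, form the expression

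$$\sum_{l=1}^{q-1}\eta_l(\xi_l-\lambda_{i_l}\xi_{l-1})+\beta\lambda_{i_q}\xi_{q-1}.$$

It is affine in $\lambda$, has degree at most two in the new variables, and vanishes when they do. For fixed $\lambda$ it has the critical point

$$\xi_l=\lambda_{i_1}\cdots\lambda_{i_l},\qquad\eta_l=-\beta\lambda_{i_{l+1}}\cdots\lambda_{i_q},$$

and its value there is the monomial.

Let $\zeta$ collect all the new variables, and let $R(\zeta,\lambda)$ be the sum of these expressions. We obtain a polynomial map $\zeta(\lambda)$ with $\zeta(0)=0$ such that, at $(\zeta(\lambda),\lambda)$,

$$\nabla_\zeta R=0,\qquad R=h(\lambda),\qquad\nabla_\lambda R=\nabla h(\lambda).$$

The last identity follows from the first two by the chain rule.

Now let $x=(\zeta,y,z)$ with $y,z\in\mathbb R^r$. Define the quadratic system $g_1,\dots,g_{r+1}$ by

$$g_{r+1}(x)+\sum_{i=1}^r\lambda_ig_i(x)=R(\zeta,\lambda)+z^T(y-\lambda). \tag{18}$$

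It involves at most $4d(3r-4)+2r\le14rd$ variables.

Put $x(\lambda)=(\zeta(\lambda),\lambda,\nabla h(\lambda))$. Differentiating (18) with respect to $\lambda_i$ at fixed $x$ shows that $g_i(x(\lambda))=0$ for $i\le r$. Then (18) gives $g_{r+1}(x(\lambda))=h(\lambda)$. Differentiating (18) with respect to $x$ shows that

$$\nu:=(0,\nabla h(\lambda),0)\in\mathcal N(x(\lambda)).$$

We have $\nu^Tx(\lambda)=\lambda^T\nabla h(\lambda)$. Also $\|x(\lambda)\|\asymp\|\lambda\|$ for small $\lambda$, because $\nabla h(0)=0$. So (9) follows from (17). □

**Theorem 2.** *All the relations in (4) hold. Moreover, if $m\ge4$, $d\geq1$ is an integer and $n\ge14(m-2)d$, then there is a maximum of $m$ strongly convex quadratics on $\mathbb R^n$ whose $G$ is not $\gamma$-order semismooth at the minimizer for any*

$$\gamma>\frac1{2d^{m-3}}.$$

*Proof.* The second assertion follows from Lemma 3(a) and Lemma 9 with $r=m-2$.

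Lemmas 3(a) and 7 give $N(n,m)\ge2^{\min\{m,n\}-2}$ when $\min\{m,n\}\ge3$. Together with Theorem 1, this proves the first two lines of (4). It also proves the last line, since $\sum_k2^k\binom{n-2}{k-2}=4\cdot3^{n-2}$.

Let $4\le m\le n$. If $n\ge14(m-2)$, take $d=\lfloor n/(14(m-2))\rfloor$. Then $d\ge n/(28m)$, which gives the lower bound in the third line. If $n<14(m-2)$, that lower bound is less than $1$ and holds trivially.

For the upper bound put $s=m-3$, so that $s\ge1$ and $s\ge m/4$. For $k\le m-1$,

$$2^k\le8^s,\qquad\binom{n-2}{k-2}\le\sum_{i=0}^s\binom ni\le\Big(\frac{\mathrm en}s\Big)^s\le\Big(\frac{4\mathrm en}m\Big)^s.$$

Since $32\mathrm e<87$, the bound follows from Theorem 1. □

The examples limit the accuracy of a Newton step even at points where $G$ is differentiable.

**Corollary 1.** *Let $f$ and $N$ be as in Lemma 3(a), and let $M=I$. All matrices in $\partial G$ are positive definite. Nevertheless, for every $\gamma>1/N$, the Newton step $v^+=v-\nabla G(v)^{-1}G(v)$ satisfies*

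$$\limsup_{v\to0}\frac{\|v^+\|}{\|v\|^{1+\gamma}}=\infty,$$

*where $v$ ranges over the points of differentiability of $G$.*

*Proof.* Since $f$ is strongly convex, $p$ has a Lipschitz constant less than $1$. So $0\prec V\preceq I$ for all $V\in\partial G(v)$. At a point of differentiability,

$$\nabla G(v)v^+=p(v)-\nabla p(v)v.$$

Hence $\|v^+\|\ge\|p(v)-\nabla p(v)v\|$. If the upper limit were finite, taking limits and convex combinations would give (2) at $0$. This contradicts Lemma 3(a). □

**Corollary 2.** *Let $\Omega\subset\mathbb R^n$ be an intersection of $m$ ellipsoids with nonempty interior.*

*(a) The projector onto $\Omega$ is $(1/D(n,m+1))$-order semismooth everywhere. In particular, it is $\frac12$-order semismooth if $m=2$.*

*(b) For $m=2$ and every $n\ge3$, the order $\frac12$ cannot be improved.*

*(c) If $m\ge4$, $d\ge1$ is an integer and $n\ge14(m-2)d+1$, then $\Omega$ can be chosen so that the projector is not $\gamma$-order semismooth for any $\gamma>1/(2d^{m-3})$.*

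*Proof.* (a) Write $\Omega=\{x:\phi_j(x)\le0,\ j=1,\dots,m\}$ with convex quadratics $\phi_j$. By Slater's condition, the multipliers of the projection problem are bounded when the projected point ranges over a bounded set. If $\rho$ bounds their sum, then on that set the projector equals the proximal mapping of $\max\{0,\rho\phi_1,\dots,\rho\phi_m\}$. This function belongs to $\mathcal Q(n,m+1)$, so Theorem 1 applies.

(b) Let $\phi_1=\|x\|^2-x_3$ and $\phi_2=\phi_1+x_2^2-x_1x_3$. Both are strongly convex, and both are negative at $te_3$ for $0<t<1$. Both vanish on the curve

$$x(\tau)=\frac{\tau^2}{1+\tau^2+\tau^4}\,(1,\tau,\tau^2,0,\dots,0).$$

On this curve their gradients lie in $\mathbb R^3\times\{0\}$. The minor formed from the second and third coordinates of the gradients is $2x_2(1-x_1-2x_3)$, which is nonzero for small $\tau>0$. So the gradients span the orthogonal complement of $x'(\tau)$ in $\mathbb R^3\times\{0\}$. This space contains $\nu=e_2-(x_2'/x_1')e_1$, and

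$$\nu^Tx=-\tfrac12\tau^3+O(\tau^5),\qquad\|x\|\asymp\tau^2.$$

Apply Lemma 2 to the indicator function of $\Omega$, as in the proof of Lemma 3(b).

(c) This follows from Lemmas 3(b) and 9. □

## 5. Conclusions

We have determined the worst-case order of semismoothness of $G$ for convex functions with quadratic pieces when no constraint qualification is assumed. The answer is exact for two and three pieces, and exact up to a constant factor for every fixed larger number of pieces. Hence the strong semismoothness that [12] yields for quadratic pieces extends without AIPCQ to two pieces, but not to three or more when $n\ge3$.

Some questions remain. For $m\ge n$ our bounds locate the exponential growth rate of $N(n,m)$ only between $2$ and $3$. For a fixed number $m\geq4$ of ellipsoids, the two bounds in Corollary 2 differ by a factor of order $n$, and we do not know whether three ellipsoids admit an order independent of the dimension. Finally, Corollary 1 concerns a single Newton step. We do not claim that an entire sequence of Newton iterates converges this slowly.

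## References

1. Barvinok, A.I. (1993): Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10**, 1–13
2. Bochnak, J., Coste, M., Roy, M.-F. (1998): Real algebraic geometry. Springer, Berlin
3. Bolte, J., Daniilidis, A., Lewis, A. (2009): Tame functions are semismooth. Math. Program. **117**, 5–19
4. Chen, R., Ma, J., Sun, D. (2025): On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977
5. Clarke, F.H. (1983): Optimization and nonsmooth analysis. Wiley, New York
6. Fukushima, M., Qi, L. (1996): A globally and superlinearly convergent algorithm for nonsmooth convex minimization. SIAM J. Optim. **6**, 1106–1120
7. Giles Flores, A., Teissier, B. (2018): Local polar varieties in the geometric study of singularities. Ann. Fac. Sci. Toulouse Math. (6) **27**, 679–775
8. Helton, J.W., McCullough, S.A., Vinnikov, V. (2006): Noncommutative convexity arises from linear matrix inequalities. J. Funct. Anal. **240**, 105–191
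9. Kato, T. (1976): Perturbation theory for linear operators, 2nd edn. Springer, Berlin
10. Kollár, J. (1999): An effective Łojasiewicz inequality for real polynomials. Period. Math. Hung. **38**, 213–221
11. Meng, F., Zhao, G. (2004): On second-order properties of the Moreau-Yosida regularization for constrained nonsmooth convex programs. Numer. Funct. Anal. Optim. **25**, 515–529
12. Mifflin, R., Qi, L., Sun, D. (1999): Properties of the Moreau-Yosida regularization of a piecewise $C^2$ convex function. Math. Program. **84**, 269–281
13. Nie, J., Ranestad, K. (2009): Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502
14. Qi, L., Sun, J. (1993): A nonsmooth version of Newton's method. Math. Program. **58**, 353–367
15. Shafarevich, I.R. (2013): Basic algebraic geometry 1, 3rd edn. Springer, Berlin
16. Sommese, A.J., Wampler, C.W. (2005): The numerical solution of systems of polynomials arising in engineering and science. World Scientific, Singapore
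17. Sun, D., Han, J. (1997): On a conjecture in Moreau-Yosida approximation of a nonsmooth convex function. Chin. Sci. Bull. **42**, 1423–1426
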